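# Optimal Platform Regret in Autobidding Auctions with LLM-Powered Creatives

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad platform that pays a Large Language Model (LLM) to improve creatives also changes what its autobidders pay, and hence how they bid later. Wang, Zhang, Yu and Qi (2026) model this interaction as a Stackelberg game. Their main theorem states that a two-timescale learning method converges asymptotically to a stationary point. We strengthen stationarity to global optimality and determine the optimal rate. In every market, our algorithm almost surely earns at least the long-run revenue of the best policy under which the bidders converge. In *steerable* markets it competes with the best history-dependent policy that knows the distribution of auctions, without any uniqueness, monotonicity or smoothness of equilibria. If the bidders use step sizes of order $t^{-a}$, its regret is $O(T^{\max\{1/2,\,2a/(1+2a)\}})$, and we prove a matching lower bound for every $a\in(0,1)$. This benchmark asymptotically dominates every equilibrium, and it can exceed the best one by a term linear in $T$.

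## 1. Introduction

Advertisers delegate bidding to automated agents that pace their budgets, and platforms can now use LLMs to raise the click-through rate (CTR) of an ad at a cost. The Platform-Investment Mechanism (PIM) of Wang et al. (2026) connects the two. The platform assigns an investment to every candidate, runs a second-price auction on the predicted CTRs, and pays for inference only for the winner. The agents adjust pacing multipliers by a regularized dual descent called ODDB-R.

The main result of that paper, Theorem 5.2, states that the algorithm TTSL-PPO converges almost surely to a Stackelberg Stationary Point. It gives no rate, and a stationary point need not be optimal. Its proof also uses strong monotonicity of the agents' game under every policy, which its Appendix E.1 obtains when the regularization dominates the Jacobian of that game.

We treat the multipliers as the state of a control problem. Investments in losers are free, so the platform chooses each price from an interval. When these intervals are wide enough, it can make two trajectories of multipliers merge. The optimal value is then a Lipschitz function of the state, which makes it learnable. Our contributions are:

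(1) **Global Optimality in Every Market:** *Lipschitz-Regularized Dynamic Programming (LR-DP)* almost surely matches the best stable policy. Against a smooth, strongly monotone policy with an interior equilibrium, it loses $O(\sqrt T)$ at the step size of ODDB-R (Theorem 4.3).

(2) **Regret against All Policies:** In steerable markets, LR-DP has regret $O(T^\gamma)$ against the optimal history-dependent policy (Theorem 4.2), where
$$\gamma=\max\{1/2,\ 2a/(1+2a)\}.$$

(3) **Beyond Equilibrium:** This benchmark asymptotically dominates every equilibrium, stable or not. In some markets, settling at even the best equilibrium causes linear regret (Theorem 3.4).

(4) **Matching Lower Bound:** The exponent $\gamma$ cannot be improved (Theorem 5.1).

These guarantees have two costs relative to TTSL-PPO. The platform must know the agents' update rule, and it plans over a state space with one dimension per agent. Proposition 5.2 shows that no polynomial-time algorithm has comparable regret unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

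### 1.1. Related Work

Second-price pacing equilibria can be multiple and are NP-hard to optimize over (Conitzer et al., 2022), and autobidding dynamics can be chaotic (Anagnostides et al., 2026). Dual descent converges under strong monotonicity (Balseiro & Gur, 2019) and under own-spend dominance (Afiouni & Kroer, 2026). These results concern a passive platform. For a learning leader, Maheshwari et al. (2023) and Niu et al. (2025) give rates of convergence to stationary points when the followers' equilibrium is stable.

Braverman et al. (2018) and Deng et al. (2019) showed that a leader can beat its Stackelberg value against some learners. With budgets, Golrezaei et al. (2023) learn a posted price against one buyer, and Fikioris et al. (2026) use a potential function to bound what a rival can extract from one pacing bidder. Brown et al. (2024) cast online Stackelberg problems as control problems and obtain square-root regret under local controllability and convexity. Our problem has several coupled followers and need not be convex or locally controllable. We know of no earlier regret bound against the optimal dynamic policy in this setting.

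LR-DP borrows two ideas. Greedy planning with the empirical law of exogenous inputs is studied by Wan et al. (2024) and Liang et al. (2026), for episodic problems with tabular or linear structure. Truncating value iterates to enforce regularity follows Fruit et al. (2018), who constrain the span. We constrain a time-dependent Lipschitz constant along a single trajectory.

## 2. Model and Preliminaries

A platform sells one slot per round to $I\ge2$ agents. The norm $\|\cdot\|$ is the $\ell_1$ norm unless marked otherwise.

### 2.1. The Platform-Investment Mechanism

Contexts $\omega_1,\omega_2,\dots$ are drawn independently from an unknown distribution $P$ on a standard Borel space. A context gives each agent $i$ an interval $[\underline u_i,\bar u_i]\subset[0,\infty)$ of attainable impression values. It also gives a cost function $k_i$ on $[0,\infty)$ that is non-decreasing, $\kappa$-Lipschitz and zero on $[0,\underline u_i]$.

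In the notation of Wang et al., $\underline u_i=\alpha_iv_i$ is the baseline CTR times the value per click, and $k_i$ inverts the enhancement curve $c\mapsto\phi(\alpha_i,c)v_i$. We require this curve to have slope at least $1/\kappa$ on the permitted range of investments, but we do not need concavity.

The agents hold multipliers $\lambda\in\Omega=[\ell,\Lambda]^I$. The floor $\ell>0$ keeps bids finite and may be arbitrarily small. The platform observes $(\omega,\lambda)$ and selects values $q_i\in[\underline u_i,\bar u_i]$. The agent $i$ with the highest score $q_i/\lambda_i$ wins and pays the second-highest score $p$. The platform earns $p-k_i(q_i)$.

Payments are bounded, and we normalize the bound to one: $\underline u_i\le\ell$, and the platform must keep $p\le1$. The platform breaks ties; Section 3 explains the role of this convention.

### 2.2. Agent Dynamics and Equilibrium

Let $\rho_i>0$ be agent $i$'s budget per round, and let $x=p\,\mathbf e_i$ be the payment vector when $i$ wins at price $p$. ODDB-R is the update
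$$\lambda^{t+1}=\Gamma_t(\lambda^t,x^t),\qquad \Gamma_t(\lambda,x)=\Pi_\Omega\big(\lambda-\eta_t(\rho+\epsilon\lambda-x)\big).\tag{1}$$
Here $\Pi_\Omega$ is the projection onto $\Omega$, $\epsilon\ge0$, and $\eta_t=zt^{-a}$ with $a\in(0,1)$ and $z\epsilon\le1$. The algorithm of Wang et al. uses $a=1/2$, while their convergence theorem needs $a>1/2$. The platform knows (1). As in ODDB-R, budgets act only through this update.

A *stationary policy* $\pi$ chooses investments, possibly at random, as a function of $(\omega,\lambda)$. Write $S(\pi,\lambda)$ for its expected payment vector and $J(\pi,\lambda)$ for its expected net revenue.

**Definition 2.1** (Equilibrium). A pair $(\pi,\lambda)$ is an *equilibrium* if $\Gamma_t(\lambda,S(\pi,\lambda))=\lambda$, a condition that does not depend on $t$. The *Stackelberg value* $J^*$ is the supremum of $J(\pi,\lambda)$ over all equilibria.

**Definition 2.2** (Stable Policy). A policy $\pi$ is *stable* if $S(\pi,\cdot)$ and $J(\pi,\cdot)$ are Lipschitz and there is an equilibrium $(\pi,\lambda^\pi)$ with the following property. For every $\xi>0$ there are $H_0,t_0$ such that the noiseless recursion $\bar\lambda^{j+1}=\Gamma_j(\bar\lambda^j,S(\pi,\bar\lambda^j))$, started anywhere at any time $t\ge t_0$, satisfies $\|\bar\lambda^j-\lambda^\pi\|\le\xi$ whenever $\eta_t+\dots+\eta_{j-1}\ge H_0$. We then write $J(\pi)=J(\pi,\lambda^\pi)$.

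If the two maps are Lipschitz and $F_\pi(\lambda)=\rho+\epsilon\lambda-S(\pi,\lambda)$ is strongly monotone, the recursion eventually contracts by a factor $1-c\eta_j$ with $c>0$. Hence every stationary policy satisfying the premises used to prove Theorem 5.2 of Wang et al. is stable.

### 2.3. The Leader's Optimization Problem

Let $\mathrm{Rev}_T$ be the net revenue over $T$ rounds from a given $\lambda^1$. Let $\mathrm{OPT}_T$ be the supremum of $\mathbb E\,\mathrm{Rev}_T$ over all history-dependent policies that know $P$. The *regret* of an algorithm is $\mathrm{OPT}_T-\mathbb E\,\mathrm{Rev}_T$. Each policy is evaluated on the multipliers that it induces itself.

## 3. Stackelberg Game Analysis

We first describe the platform's choices in a single round. Put
$$m_i=\max_{j\ne i}\frac{\underline u_j}{\lambda_j},\qquad M_i=\min\Big\{1,\ \frac{\bar u_i}{\lambda_i},\ \max_{j\ne i}\frac{\bar u_j}{\lambda_j}\Big\}.$$

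**Lemma 3.1** (Feasible Outcomes). *The platform can make $i$ win at price $p$ exactly when $m_i\le p\le M_i$. The largest net revenue from doing so is $r=p-k_i(p\lambda_i)$.*

*Proof.* At no cost, the highest rival score can be set anywhere between $m_i$ and $\max_{j\ne i}\bar u_j/\lambda_j$. The winner needs $q_i\ge p\lambda_i$, and the cheapest such value costs $k_i(p\lambda_i)$. □

If $\bar u_i/\lambda_i>m_i$, an arbitrarily small change of investments makes $i$ the strict winner. So our tie-breaking differs materially from the uniform rule of Wang et al. only when $\bar u_i/\lambda_i=m_i$.

Let $\mathcal A(\omega,\lambda)$ be the set of feasible outcomes $(i,p)$, and let $\mathcal E(\omega,\lambda)=\{i:\bar u_i/\lambda_i\ge m_i\}$ be the set of possible winners. The latter contains the agent with the highest baseline score. Since (1) depends only on the outcome, we may assume that every policy earns the amount $r$ in Lemma 3.1. Then $|r|\le\bar r:=1+\kappa\Lambda$.

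Three numbers measure how much the state restricts the platform. The first two are
$$\beta=\ell^{-2}\,\mathbb E\max_j\underline u_j,\qquad \delta=\ell^{-1}\Pr[\min_j\bar u_j<\Lambda].$$
The third is the least $\sigma\in[0,\infty]$ such that $\Pr[\mathcal E(\omega,\lambda)\ne\mathcal E(\omega,\lambda')]\le\sigma\|\lambda-\lambda'\|$ for all $\lambda\neq\lambda'$.

**Definition 3.2** (Steerable Market). A market is *steerable* if either

(i) $\underline u_i=0$ almost surely for all $i$, or

(ii) $\epsilon>\sigma+\sqrt{(\sigma+\beta)(\sigma+\delta)}$.

Condition (i) holds if an ad has no value until its creative is generated. It also holds if PIM is extended so that the platform may discount a predicted CTR for free: take $\underline u_i=0$ and $k_i=0$ on $[0,\alpha_iv_i]$. This case allows arbitrarily small lifts and includes unregularized pacing, $\epsilon=0$.

Condition (ii) allows positive baselines without discounting. It holds for every $\epsilon>0$ if each agent can be lifted to the price cap, that is, if $\bar u_i\ge\Lambda$, because then $\sigma=\delta=0$.

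Let $V_t(\lambda)$ be the optimal expected revenue in rounds $t,\dots,T$ from state $\lambda$, so that $\mathrm{OPT}_T=V_1(\lambda^1)$.

**Lemma 3.3** (Lipschitz Value). *In a steerable market there is $K_0$, independent of $t$ and $T$, such that $V_t$ is $(K_0/\eta_t)$-Lipschitz. Under (i), $K_0$ does not depend on $P$. Under (ii), it depends on $P$ only through $\beta,\delta,\sigma$.*

*Sketch.* From $\lambda$, imitate the outcomes of the optimal policy started at $\lambda'$. Multipliers that are too low force overcharging, and multipliers that are too high force undercharging. Steerability prevents these errors from reinforcing each other (Appendix A.1). □

**Theorem 3.4** (Dynamic versus Equilibrium Revenue).

*(a) In every steerable market, $\mathrm{OPT}_T\ge TJ^*-O(T^{1-a/2})$.*

*(b) For all $z$ and $a$, some steerable market with two agents and $\epsilon>0$ has $\liminf_T\mathrm{OPT}_T/T>J^*$.*

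*Sketch.* The platform can track any noiseless trajectory, and an equilibrium is a constant one. For (b), it cycles the multiplier of a price-setting agent and gains from the convexity of $1/\lambda$ (Appendix A.2). □

## 4. Online Learning for the Stackelberg Game

### 4.1. Markov Decision Process Formulation

The values satisfy $V_{T+1}=0$ and $V_t=\mathcal B_tV_{t+1}$, where
$$\mathcal B_tW(\lambda)=\mathbb E_\omega\max_{(i,p)\in\mathcal A(\omega,\lambda)}\big[p-k_i(p\lambda_i)+W(\Gamma_t(\lambda,p\,\mathbf e_i))\big].$$
Let $\hat{\mathcal B}_t$ be the same operator under the empirical distribution of $n$ contexts.

Lipschitz functions of $I$ variables form too large a class to estimate at rate $n^{-1/2}$. However, only one agent pays in each round. The maximum above therefore depends on $W$ only through $I$ functions of one variable.

**Lemma 4.1** (Uniform Bellman Error). *Fix $K\ge0$ and put $b=\bar r+2K$. There is a random variable $\zeta_n$ that bounds $|\hat{\mathcal B}_tW(\lambda)-\mathcal B_tW(\lambda)|$ for all $t$, all $\lambda$ and all $(K/\eta_{t+1})$-Lipschitz $W$, and satisfies*
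$$\mathbb E\zeta_n\le Cb\,I\sqrt{\log(2I)/n},\qquad \Pr[\zeta_n>\mathbb E\zeta_n+bu]\le e^{-nu^2/2}\quad(u>0).$$
*The constant $C$ depends only on $\kappa,\ell,\Lambda$.*

### 4.2. The LR-DP Algorithm

For a bounded function $f$, the largest $(K/\eta_t)$-Lipschitz function below $f$ is
$$\mathcal R_tf(\lambda)=\inf_{\mu\in\Omega}\big\{f(\mu)+(K/\eta_t)\|\lambda-\mu\|\big\}.$$

**Algorithm 1** LR-DP

1. Play any feasible outcome in round 1.
2. At each time $s=2,4,8,\dots$:
   - Form $\hat{\mathcal B}$ from $\omega_1,\dots,\omega_{s-1}$.
   - Set $W_{H+1}=0$ and $W_t=\mathcal R_t\hat{\mathcal B}_tW_{t+1}$ for $t=H,\dots,s$.
   - In each round $t\in[s,2s)$, play an outcome in $\mathcal A(\omega_t,\lambda^t)$ that maximizes $p-k_i(p\lambda_i^t)+W_{t+1}(\Gamma_t(\lambda^t,p\,\mathbf e_i))$.

The *fixed-horizon* version uses $H=T$ and a given $K$, and stops after round $T$. The *anytime* version uses $H=2s-1$ and $K=\log_2s$, and needs no tuning.

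### 4.3. Convergence Analysis

**Theorem 4.2** (Regret of LR-DP). *In a steerable market, fixed-horizon LR-DP with $K\ge K_0$ satisfies*
$$\mathrm{OPT}_T-\mathbb E\,\mathrm{Rev}_T\le C(K+1)\,I\sqrt{\log(2I)}\ T^{\gamma},\qquad\gamma=\max\Big\{\frac12,\frac{2a}{1+2a}\Big\},$$
*where $C$ depends only on $\kappa,\ell,\Lambda,z,a$.*

If no bound on $K_0$ is known, the choice $K=\log T$ works for all large $T$ at the price of a logarithmic factor.

**Theorem 4.3** (Global Optimality).

*(a) In every market, anytime LR-DP satisfies, almost surely,*
$$\liminf_{T\to\infty}\mathrm{Rev}_T/T\ \ge\ \sup\{J(\pi):\pi\text{ stable}\}.$$

*(b) In a steerable market, it almost surely satisfies $\mathrm{Rev}_T\ge\mathrm{OPT}_T-O(T^{\max\{a,1/2\}}\log^2T)$. In particular, $\liminf_T\mathrm{Rev}_T/T\ge J^*$.*

*(c) In any market, suppose that $F_\pi$ and $J(\pi,\cdot)$ have Lipschitz derivatives and that $F_\pi$ is strongly monotone with a zero in the interior of $\Omega$. For every sufficiently large constant $K$, fixed-horizon LR-DP satisfies $\mathbb E\,\mathrm{Rev}_T\ge TJ(\pi)-O(T^{\max\{a,1-a\}})$. The constants may depend on $\pi$.*

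Part (a) is the direct counterpart of Theorem 5.2 of Wang et al. When all policies in a parametric class are stable, LR-DP earns at least the global maximum over that class. Our statement concerns revenue rather than convergence of the multipliers, since Theorem 3.4(b) shows that convergence can be suboptimal. The proofs are in Appendix B.

## 5. Lower Bounds

**Theorem 5.1** (Optimality of the Exponent). *Fix $z>0$, $a\in(0,1)$ and $0\le\epsilon\le\min\{1/96,1/z\}$. There is $c>0$ such that, for all large $T$, every algorithm has regret at least $cT^\gamma$ in some market satisfying (i) with $I=2$, $\Omega=[1,2]^2$, $\rho_i=1/96$ and $\kappa=1$.*

*Sketch.* Two distant states have revenues that differ by $\Delta$ per round. Identifying the better one takes $\tau\approx\Delta^{-2}$ rounds, and by then the agents move so slowly that switching costs $\tau^a$. Balancing this against $\Delta T$ gives the exponent (Appendix C.1). □

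In these markets $K_0$ is a constant independent of $P$, so the minimax regret is $\Theta(T^\gamma)$.

**Proposition 5.2** (Computational Hardness). *Fix $\eta_t=t^{-a}$ and $c>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time $\mathrm{poly}(I,T)$ has regret $\mathrm{poly}(I)\,T^{1-c}$ in all steerable markets. This holds even if $P$ is known, $\ell=\kappa=1$, and $\Lambda$, $1/\rho_i$ and the support of $P$ are polynomially bounded in $I$.*

## 6. Discussion and Conclusion

A platform in PIM can learn globally optimal revenue, at a rate set by the agents' step sizes. The schedule $t^{-1/2}$ permits regret $\Theta(\sqrt T)$, while each square-summable schedule with $a\in(1/2,1)$ forces a larger exponent.

Steerability is a real restriction. The curve fitted by Wang et al. lifts CTR by at most 2.2%, and without discounting we do not expect it to satisfy Definition 3.2. For such markets our guarantees are Theorem 4.3(a) and (c). It remains open to characterize all markets in which $\mathrm{OPT}_T$ is learnable, and to treat hard budget stops.

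The analysis also exposes a design issue. PIM lets the platform set prices through enhancements that it never carries out, and a designer may wish to limit that power.

## A. Omitted Proofs from Section 3

Constants $C$ may change from line to line but do not depend on time. Put $\nu_t=1/\eta_{t+1}-1/\eta_t$, which decreases to zero.

We use two properties of (1). First,
$$\|\Gamma_t(\lambda,x)-\Gamma_t(\lambda',x')\|\le\|\lambda-\lambda'\|+\eta_t\|x-x'\|.\tag{2}$$
Second, suppose that $\bar\lambda^{j+1}=\Gamma_j(\bar\lambda^j,S^j)$ is deterministic and that $y^{j+1}=\Gamma_j(y^j,S^j+\xi^j)$. Assume $y^t=\bar\lambda^t$ and that the $\xi^j$ are martingale differences with $\mathbb E\|\xi^j\|_2^2\le1$. Projection is nonexpansive, so step $j$ increases $\mathbb E\|y-\bar\lambda\|_2^2$ by at most $\eta_j^2$. Hence
$$\mathbb E\|y^j-\bar\lambda^j\|\le\eta_t\sqrt{In}\qquad(t\le j\le t+n).\tag{3}$$

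### A.1. Proof of Lemma 3.3

**1. Reduction to a coupling.** We construct a function $0\le\Phi(\lambda,\lambda')\le C\|\lambda-\lambda'\|$ and a rule that converts any outcome at $\lambda'$ into an outcome at $\lambda$ in the same context. Primes denote quantities at $\lambda'$. For some $c\in(0,1/z]$, the rule will satisfy
$$\mathbb E[r'-r]\le C\Phi(\lambda,\lambda'),\qquad\mathbb E\,\Phi\big(\Gamma_t(\lambda,x),\Gamma_t(\lambda',x')\big)\le(1-c\eta_t)\Phi(\lambda,\lambda').\tag{4}$$

Apply the rule to the optimal outcome at $\lambda'$. Backward induction gives $V_t(\lambda')-V_t(\lambda)\le C\psi_t\Phi(\lambda,\lambda')$, where $\psi_{T+1}=0$ and $\psi_t=1+(1-c\eta_t)\psi_{t+1}$.

Choose $t_0$ with $\nu_{t_0}\le c/2$. For $t\ge t_0$, another backward induction gives $\psi_t\le2/(c\eta_t)$, because
$$1+(1-c\eta_t)\frac2c\Big(\frac1{\eta_t}+\nu_t\Big)\le\frac2{c\eta_t}.$$
For $t<t_0$ we have $\psi_t\le t_0+2/(c\eta_{t_0})$. Thus $\psi_t\le C/\eta_t$ for all $t$. Exchanging $\lambda$ and $\lambda'$ proves the lemma, given (4).

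**2. The imitation rule.** Let $d^+=\sum_j(\lambda_j-\lambda_j')_+$ and $d^-=\sum_j(\lambda'_j-\lambda_j)_+$, and let $(i,p')$ be an outcome at $\lambda'$. If $\mathcal E(\omega,\lambda)=\mathcal E(\omega,\lambda')$, play $(i,p)$, where $p$ is the point of $[m_i(\lambda),M_i(\lambda)]$ nearest to $p'$. Otherwise play any feasible outcome.

In the first case,
$$(p-p')_+\le(m_i(\lambda)-m_i(\lambda'))_+\le\ell^{-2}\max_j\underline u_j\ d^-,$$
$$(p'-p)_+\le(M_i(\lambda')-M_i(\lambda))_+\le\ell^{-1}\mathbf 1\{\min_j\bar u_j<\Lambda\}\,d^+.$$
For the second line, $M_i$ is built by minima and maxima from the functions $\min\{1,\bar u_j/\lambda_j\}$. Each is non-increasing and $(1/\ell)$-Lipschitz, and equals one if $\bar u_j\ge\Lambda$.

The second case has probability at most $\sigma(d^++d^-)$. So whenever $\sigma<\infty$,
$$\mathbb E\|x-x'\|+\mathbb E|r-r'|\le C\|\lambda-\lambda'\|.\tag{5}$$
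This covers all steerable markets, since (i) implies $\sigma=0$.

**3. Condition (ii).** Projection acts coordinatewise and is monotone and 1-Lipschitz, so it increases neither $d^+$ nor $d^-$. With $d=(d^+,d^-)^\top$, Step 2 gives
$$\mathbb E\,d_{\rm next}\le(1-\eta_t\epsilon)d+\eta_tAd,\qquad A=\begin{pmatrix}\sigma&\sigma+\beta\\ \sigma+\delta&\sigma\end{pmatrix}.$$
Condition (ii) says that $\epsilon$ exceeds the spectral radius of $A$. Therefore $w^\top=\sum_{n\ge0}\epsilon^{-n-1}\mathbf 1^\top A^n$ is finite and positive, and $\epsilon w^\top-w^\top A=\mathbf 1^\top$.

The function $\Phi=w^\top d$ is within constant factors of $\|\lambda-\lambda'\|$, and it satisfies $\mathbb E\Phi_{\rm next}\le\Phi-\eta_t\|\lambda-\lambda'\|$. Together with (5), this gives (4).

**4. Condition (i).** To cover $\epsilon=0$ we undercharge deliberately. Let
$$\Phi=\max_j\big(e^{\lambda_j}-e^{\lambda'_j}\big)_+,\qquad L=\max\{1/\ell,\ (1+\rho_{\min})e^{z\rho_{\max}}\}.$$
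Note that $\Phi\ge\max_j(\lambda_j-\lambda'_j)_+$. Convert $(i,p')$ into $(i,p)$ with $p=(p'-L\Phi)_+$. This is feasible because $m_i=0$ and $M_i(\lambda)\ge M_i(\lambda')-\Phi/\ell$. Since $p\le p'$ and $k_i$ is non-decreasing, $r'-r\le(L+\kappa)\Phi$.

Write $\eta=\eta_t$ and $y_j=(1-\eta\epsilon)\lambda_j-\eta\rho_j$, and define $y'_j$ likewise. Then $-z\rho_{\max}\le y_j\le\lambda_j-\eta\rho_{\min}$, the same holds with primes, and $(y_j-y'_j)_+\le(\lambda_j-\lambda'_j)_+$. It follows that
$$(e^{y_j}-e^{y'_j})_+\le e^{-\eta\rho_{\min}}\Phi.$$
This bounds the next gap for every loser, and for the winner if $p=0$. If $p>0$, then $p'=p+L\Phi$, and
$$\big(e^{y_i+\eta p}-e^{y'_i+\eta p'}\big)_+\le e^{\eta}\big(\Phi-e^{y'_i}\eta L\Phi\big)_+\le e^\eta\big(1-\eta(1+\rho_{\min})\big)_+\Phi\le e^{-\eta\rho_{\min}}\Phi.$$
Projection does not increase these gaps. So (4) holds with $c=(1-e^{-z\rho_{\min}})/z$. □

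### A.2. Proof of Theorem 3.4

**1. Tracking a noiseless path.** Suppose that $\bar\lambda^{t+1}=\Gamma_t(\bar\lambda^t,S(\pi_t,\bar\lambda^t))$ for some stationary policies $\pi_t$. We show that
$$\mathrm{OPT}_T\ge\sum_{t\le T}J(\pi_t,\bar\lambda^t)-CT^{1-a/2},\tag{6}$$
with $C$ independent of the path. Taking a constant path proves (a).

Fix $t$, let $n=\min\{\lceil t^a\rceil,T+1-t\}$, and start the agents at $\lambda^t=\bar\lambda^t$. In round $j\in[t,t+n)$, draw the outcome of $\pi_j$ at $(\omega_j,\bar\lambda^j)$, with payment vector $\tilde x^j$. Imitate it at $\lambda^j$ by Step 2 of A.1.

Let $y^t=\bar\lambda^t$ and $y^{j+1}=\Gamma_j(y^j,\tilde x^j)$. Then (3) applies to $y$, while (2) and (5) give
$$\mathbb E\|\lambda^{j+1}-y^{j+1}\|\le\mathbb E\|\lambda^j-y^j\|+C\eta_t\,\mathbb E\|\lambda^j-\bar\lambda^j\|.$$
Since $n\eta_t\le2z$, Gronwall's inequality yields $\mathbb E\|\lambda^j-\bar\lambda^j\|\le Ct^{-a/2}$ for $j\le t+n$. By (5), Lemma 3.3 and $t+n\le2t$,
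$$V_t(\bar\lambda^t)\ge\sum_{j=t}^{t+n-1}J(\pi_j,\bar\lambda^j)+V_{t+n}(\bar\lambda^{t+n})-Ct^{a/2}.$$
Sum this over consecutive blocks. A full block loses at most $C\sum_jj^{-a/2}$, summed over its rounds, and the last block loses $O(T^{a/2})$. Replacing $\bar\lambda^1$ by $\lambda^1$ costs $O(1)$. This proves (6).

**2. The market for (b).** Let $f(\tau)=\frac54+\frac14\sin(\tau/4)$, and let $h\in[2/3,1]$ be the mean of $1/f$ over a period. Strict convexity gives $1/h<5/4$. For a small $\theta>0$, take
$$\Omega=[1,2]^2,\quad\underline u=0,\quad\bar u=(2,1),\quad k_2=0,\quad\epsilon=\theta/8,\quad\rho=(\theta h-\epsilon,\ \tfrac12).$$
With probability $\theta$ the context is *cheap* and $k_1(q)=q/2$. Otherwise $k_1(q)=q$. Either agent can be made to win at any price in $[0,1/\lambda_2]$. Write $v=\lambda_1-1$.

**3. Revenue at an equilibrium.** Agent 2 pays at most $\frac12+\epsilon\lambda_2$ on average. This follows from the equilibrium condition if $\lambda_2<2$, and from the bound on prices if $\lambda_2=2$.

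Agent 1 yields positive net revenue only in cheap contexts, where the platform keeps a fraction $(1-v)/2$ of its payment. This net revenue is at most $\theta/(2\lambda_2)$. It is zero if $v=1$. If $v<1$, the equilibrium condition bounds it by $(\theta h+\epsilon v)(1-v)/2\le\theta h/2$. Hence
$$J^*\le\max_{\lambda_2\in[1,2]}\Big[\frac12+\frac{\theta\lambda_2}8+\frac\theta2\min\Big\{h,\frac1{\lambda_2}\Big\}\Big]=\frac12+\frac\theta{8h}+\frac{\theta h}2.$$

**4. A better cycle.** Put $\tau_t=\sum_{j<t}\eta_j$. We build a noiseless path with $\bar\lambda_2^t=f(\tau_t)$. In cheap contexts, sell to agent 1 at price $1/f(\tau_t)$. In the others, sell to agent 2 at the price that makes its expected payment
$$\tfrac12+\epsilon f(\tau_t)+\big(f(\tau_{t+1})-f(\tau_t)\big)/\eta_t.$$
Since $|f'|\le1/16$, this lies in $[0,\frac23(1-\theta)]$ for small $\theta$, so the price is feasible.

Let $Q\ge0$ be a periodic primitive of $1/f-h$. Agent 1's state obeys
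$$v_{t+1}\le\big((1-\eta_t\epsilon)v_t+\eta_t\theta Q'(\tau_t)\big)_+.$$
Therefore $g_t=v_t-\theta Q(\tau_t)$ obeys $g_{t+1}\le((1-\eta_t\epsilon)g_t+C\eta_t^2)_+$. As $\eta_t\to0$ and $\sum\eta_t=\infty$, we get $\limsup v_t\le\theta\max Q$.

Fejér's theorem says that a sequence whose increments $\eta_t$ decrease to zero, with $t\eta_t\to\infty$, is equidistributed modulo any period (Kuipers & Niederreiter, 1974, Chapter 1). So the time averages of $f$, $f'$ and $1/f$ along $\tau_t$ tend to $5/4$, $0$ and $h$. By (6),
$$\liminf_T\frac{\mathrm{OPT}_T}T\ge\frac12+\frac{5\theta}{32}+\frac{\theta h}2(1-\theta\max Q)\ge J^*+\frac\theta8\Big(\frac54-\frac1h\Big)-\frac{\theta^2}2\max Q.$$
This exceeds $J^*$ for small $\theta$. □

## B. Omitted Proofs from Section 4

### B.1. Proof of Lemma 4.1

Given $t,\lambda,W$, put $f_i(p)=W(\Gamma_t(\lambda,p\,\mathbf e_i))-W(\Gamma_t(\lambda,0))$. By (2) and $\eta_t\le2\eta_{t+1}$, each $f_i$ is $2K$-Lipschitz on $[0,1]$ and vanishes at zero. Let $\mathcal G$ be the class of functions
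$$G_{\lambda,f}(\omega)=\max_{(i,p)\in\mathcal A(\omega,\lambda)}[p-k_i(p\lambda_i)+f_i(p)],$$
over all $\lambda\in\Omega$ and all tuples $f$ with these two properties. Then $|G|\le b$. If $P_n$ is the empirical distribution, $\zeta_n=\sup_{\mathcal G}|(P_n-P)G|$ bounds the Bellman error. The class is jointly Borel with a compact metric index set, so such suprema are universally measurable.

The endpoints $m_i,M_i$ are $(1/\ell)$-Lipschitz in $\|\cdot\|_\infty$. So whenever $\mathcal E(\omega,\lambda)=\mathcal E(\omega,\lambda')$,
$$|G_{\lambda,f}(\omega)-G_{\lambda',\tilde f}(\omega)|\le Cb\|\lambda-\lambda'\|_\infty+\max_i\|f_i-\tilde f_i\|_\infty.$$

Fix a probability measure $Q$ and $\xi\in(0,1)$. Partition the index set by three labels.

- For each ordered pair $(i,j)$, record $Q\{\bar u_i\ge\underline u_j\lambda_i/\lambda_j\}$, rounded down to a multiple of $\xi^2/I^2$. For a fixed pair these events are nested. So two states with equal records have the same set $\mathcal E$ outside an event of $Q$-measure at most $\xi^2$. There are at most $(1+I^2/\xi^2)^{I^2}$ records.
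- Record the cube of side $\xi$ that contains $\lambda$. There are at most $(C/\xi)^I$ cubes.
- Record each $f_i$ to accuracy $b\xi$ in the supremum norm. Piecewise linear approximation gives at most $\exp(CI/\xi)$ possibilities.

Each cell has $L_2(Q)$-diameter at most $Cb\xi$. The covering numbers therefore satisfy
$$\log N(b\xi,\mathcal G,L_2(Q))\le C\big(I^2\log(2I/\xi)+I/\xi\big).$$
For a class bounded by $b$, the uniform entropy inequality (van der Vaart & Wellner, 1996, Theorem 2.14.1) states that
$$\sqrt n\,\mathbb E\zeta_n\le Cb\sup_Q\int_0^1\sqrt{1+\log N(b\xi,\mathcal G,L_2(Q))}\,d\xi.$$
The integral is at most $CI\sqrt{\log(2I)}$. Finally, one sample changes $\zeta_n$ by at most $2b/n$, so McDiarmid's inequality gives the tail bound. □

### B.2. Revenue within an Epoch

Call a sequence of functions $U_t$ a *$K$-certificate* if each $U_t$ is $(K/\eta_t)$-Lipschitz and $U_t\le\mathcal B_tU_{t+1}$. Write $\operatorname{osc}f=\max f-\min f$, and let $D=I(\Lambda-\ell)$ be the diameter of $\Omega$.

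**Lemma B.1.** *Consider the epoch starting at $s$, and let $s<s'\le\min\{2s,H+1\}$. Every $K$-certificate $U_s,\dots,U_{s'}$ satisfies*
$$\sum_{t=s}^{s'-1}r_t\ge U_s(\lambda^s)-U_{s'}(\lambda^{s'})-\operatorname{osc}(U_{s'}-W_{s'})-2s\zeta_{s-1}+\sum_{t=s}^{s'-1}X_t.$$
*The $X_t$ are martingale differences bounded by $2b$ that do not depend on $U$. Moreover, $\operatorname{osc}(U_{s'}-W_{s'})\le2KD/\eta_{2s}$.*

*Proof.* Write $\zeta=\zeta_{s-1}$, and put $X_t=r_t+W_{t+1}(\lambda^{t+1})-\mathcal B_tW_{t+1}(\lambda^t)$. By the greedy choice, $X_t=G(\omega_t)-PG$ for some $G\in\mathcal G$ determined by the past. Also $\mathcal B_tW_{t+1}\ge\hat{\mathcal B}_tW_{t+1}-\zeta\ge W_t-\zeta$. Summing gives
$$\sum_tr_t\ge W_s(\lambda^s)-W_{s'}(\lambda^{s'})-s\zeta+\sum_tX_t.$$

Let $c_t=\max(U_{s'}-W_{s'})+(s'-t)\zeta$. We claim that $W_t\ge U_t-c_t$. This holds at $s'$. If it holds at $t+1$, then
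$$\hat{\mathcal B}_tW_{t+1}\ge\hat{\mathcal B}_tU_{t+1}-c_{t+1}\ge U_t-c_t.$$
The right side is $(K/\eta_t)$-Lipschitz, so it lies below $\mathcal R_t\hat{\mathcal B}_tW_{t+1}=W_t$.

Now use the claim at $t=s$, together with $-W_{s'}\ge-U_{s'}+\min(U_{s'}-W_{s'})$. The last assertion holds because $U_{s'}$ and $W_{s'}$ are both $(K/\eta_{s'})$-Lipschitz. □

### B.3. Proof of Theorem 4.2

In any market, define $U^K_{T+1}=0$ and $U^K_t=\mathcal R_t\mathcal B_tU^K_{t+1}$. This is a $K$-certificate. By backward induction, it dominates every $K$-certificate with $U_{T+1}\le0$.

Both $\mathcal R_t$ and $\hat{\mathcal B}_t$ are nonexpansive in the supremum norm. Since $H=T$, this gives $\|U^K_t-W_t\|_\infty\le T\zeta_{s-1}$ in the epoch starting at $s$. The oscillation in Lemma B.1 is therefore at most
$$2\min\{KD/\eta_{2s},\ T\zeta_{s-1}\}.$$

Sum Lemma B.1 over the epochs with $U=U^K$, so that the $U^K$ terms telescope. Round 1 costs at most $2\bar r+KD/\eta_2$. Taking expectations and applying Lemma 4.1,
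$$U_1^K(\lambda^1)-\mathbb E\,\mathrm{Rev}_T\le C(K+1)I\sqrt{\log(2I)}\sum_{s=2^j\le T}\Big(\sqrt s+\min\Big\{s^a,\frac T{\sqrt s}\Big\}\Big).$$
The first terms sum to $O(\sqrt T)$. The two geometric sequences in the minimum cross at $s=T^{2/(1+2a)}$, so the second terms sum to $O(T^{2a/(1+2a)})$. Hence, in every market,
$$\mathbb E\,\mathrm{Rev}_T\ge U^K_1(\lambda^1)-C(K+1)I\sqrt{\log(2I)}\,T^\gamma.\tag{7}$$
If the market is steerable and $K\ge K_0$, Lemma 3.3 gives $U^K=V$. □

### B.4. Proof of Theorem 4.3

For the anytime version, $b=O(\log s)$. Apply Lemma 4.1 with $u=(\log s)/\sqrt s$, the maximal Azuma inequality, and the Borel–Cantelli lemma. Almost surely, in all but finitely many epochs, the last three terms of Lemma B.1 total at least
$$-C\,s^{\max\{a,1/2\}}\log^2s,\tag{8}$$
simultaneously for all $s'$ and all certificates.

**Part (a).** Fix a stable $\pi$ and $\xi>0$. Let $L$ be a Lipschitz constant for $S(\pi,\cdot)$ and $J(\pi,\cdot)$. Within an epoch, use the certificate $U_{s'}=0$, $U_t=\mathcal R_t\mathcal B_tU_{t+1}$.

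Let $n=\lceil N/\eta_s\rceil$ for a constant $N$. Step sizes in the epoch lie in $[\eta_s/2,\eta_s]$. By Definition 2.2 we can fix $N$ so that, for all large $s$, every noiseless path of $\pi$ over $n$ rounds of the epoch earns at least $n(J(\pi)-\xi/2)$. We claim that, for large $s$ and any block $[t,t+n)\subset[s,s')$,
$$\min U_t\ge\min U_{t+n}+n(J(\pi)-\xi).\tag{9}$$

To prove this, define an auxiliary process from an arbitrary $\lambda^t$. In round $j$, choose $\mu^j$ attaining the infimum in $U_j(\lambda^j)=\mathcal R_j\mathcal B_jU_{j+1}(\lambda^j)$ to within $1/n$. The choice can be piecewise constant in $\lambda^j$, hence measurable. Play $\pi$ at $\mu^j$, with payment vector $x^j$, and set $\lambda^{j+1}=\Gamma_j(\mu^j,x^j)$. With $Z=\sum_j\mathbb E\|\mu^j-\lambda^j\|$, we obtain
$$U_t(\lambda^t)\ge\sum_j\mathbb EJ(\pi,\mu^j)+KZ/\eta_s+\min U_{t+n}-1.$$

Let $\bar\lambda$ be the noiseless path from $\lambda^t$. Let $y^t=\lambda^t$ and
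$$y^{j+1}=\Gamma_j\big(y^j,\ S(\pi,\bar\lambda^j)+x^j-S(\pi,\mu^j)\big).$$
Comparing $\mu^j$ with $y^j$ by (2), and $y^j$ with $\bar\lambda^j$ by (3), gives
$$\mathbb E\|\mu^j-\bar\lambda^j\|\le Z+\eta_s\sqrt{In}+L\eta_s\sum_{t\le j'<j}\mathbb E\|\mu^{j'}-\bar\lambda^{j'}\|.$$
Since $n\eta_s\le N+z$, Gronwall's inequality bounds the left side by $C_N(Z+\sqrt{\eta_s})$. Therefore
$$U_t(\lambda^t)\ge\min U_{t+n}+n(J(\pi)-\xi/2)-nLC_N(Z+\sqrt{\eta_s})+KZ/\eta_s-1.$$
For large $s$ we have $K=\log_2s\ge(N+z)LC_N$, so the terms in $Z$ have a nonnegative sum. The remaining error is at most $n\xi/2$ for large $s$. This proves (9).

Fewer than $n$ rounds are left over after the blocks, and always $\min U_t\ge\min U_{t+1}-\bar r$. Hence $\min U_s\ge(s'-s)(J(\pi)-\xi)-O(s^a)$. Summing Lemma B.1 over epochs and using (8) gives $\liminf_T\mathrm{Rev}_T/T\ge J(\pi)-\xi$. The event in (8) does not depend on $\pi$ or $\xi$, so (a) follows.

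**Part (b).** Once $\log_2s\ge K_0$, the optimal values for any horizon $T$ form a $K$-certificate. Sum Lemma B.1 with $U=V$ and $s'=\min\{2s,T+1\}$, starting from an epoch $s_0$ beyond which (8) also holds. The earlier rounds cost at most $2s_0\bar r+K_0D/\eta_{s_0}$, which does not depend on $T$. This proves the first claim, and Theorem 3.4(a) gives the second.

**Part (c).** Write $F=F_\pi$. Strong monotonicity makes the Jacobian $F'(\lambda^\pi)$ invertible. Choose $y$ with $F'(\lambda^\pi)^\top y=\nabla_\lambda J(\pi,\lambda^\pi)$. Taylor's theorem gives
$$J(\pi,\lambda)-\langle y,F(\lambda)\rangle\ge J(\pi)-C\|\lambda-\lambda^\pi\|_2^2.$$

Let $\lambda^\circ=\lambda^\pi+y/A$ and $h(\lambda)=-\frac A2\|\lambda-\lambda^\circ\|_2^2$. For a large constant $A$ we have $\lambda^\circ\in\Omega$, and strong monotonicity gives
$$J(\pi,\lambda)-\langle\nabla h(\lambda),F(\lambda)\rangle=J(\pi,\lambda)-\langle y,F(\lambda)\rangle+A\langle\lambda-\lambda^\pi,F(\lambda)\rangle\ge J(\pi).$$
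Since $\lambda^\circ\in\Omega$, projection can only increase $h$. So under $\pi$,
$$\mathbb E\,h(\Gamma_t(\lambda,x))\ge h(\lambda)-\eta_t\langle\nabla h(\lambda),F(\lambda)\rangle-C\eta_t^2.$$
As $h$ is bounded, it follows that
$$U_t=\frac h{\eta_t}+\sum_{j=t}^T\big(J(\pi)-C\eta_j-C\nu_j\big)$$
is a $K$-certificate whenever $K$ is at least the Lipschitz constant of $h$. It has $U_{T+1}\le0$ and $U_1\ge TJ(\pi)-O(T^{1-a}+T^a)$. Apply (7), using $U^K\ge U$ and $\gamma\le\max\{a,1-a\}$. □

## C. Omitted Proofs from Section 5

### C.1. Proof of Theorem 5.1

**1. Two markets.** Let $\underline u=0$, $k_i=0$ and $\lambda^1=(1,1)$. One may instead use a linear enhancement curve with $k_i(q)=q/T$, which changes any policy's revenue by at most $2$.

In a context of type $j\in\{1,2\}$, set $\bar u_j=1$ and $\bar u_{3-j}=2$. The platform can then sell to either agent at any price up to $M=1/\lambda_j\ge1/2$. In market $\chi\in\{-1,+1\}$, type 1 has probability $\frac12+\chi\Delta$. With $Y=1/\lambda_1-1/\lambda_2\in[-\frac12,\frac12]$,
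$$\mathbb E[M\mid\lambda]=\tfrac12(1/\lambda_1+1/\lambda_2)+\chi\Delta Y.$$
If $\chi=+1$, always charging $M$ to agent 2 keeps $\lambda_1=1$. By symmetry, $\mathrm{OPT}_T\ge T(\frac34+\frac\Delta2)$ in both markets.

**2. A bound for every policy.** Let $N_t=(3-\lambda^t_1-\lambda^t_2)_+\in[0,1]$. We claim that, once $\nu_t\le1/16$,
$$p_t+\frac{N_{t+1}}{\eta_{t+1}}-\frac{N_t}{\eta_t}+\frac38N_{t+1}\le M_t.$$
This is clear if $N_{t+1}=0$. Otherwise neither multiplier was clipped at 2. Since $\rho_i+\epsilon\lambda_i\le1/32$, we then have $N_{t+1}\le N_t-\eta_t(p_t-\frac1{16})$. So the left side is at most $\frac1{16}+\nu_t+\frac38\le\frac12$.

Summing over $t$, the regret in market $\chi$ is at least
$$\sum_{t\le T}\mathbb E_\chi\Big[g(\lambda^t)+\Delta\big(\tfrac12-\chi Y_t\big)\Big]-O(1),\tag{10}$$
where
$$g(\lambda)=\tfrac34-\tfrac12(1/\lambda_1+1/\lambda_2)+\tfrac38(3-\lambda_1-\lambda_2)_+.$$
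On $[1,2]$ we have $1/\lambda_i\le(3-\lambda_i)/2$, with equality only at the endpoints. Hence $g\ge|3-\lambda_1-\lambda_2|/8$, and $g$ vanishes only at $(1,2)$ and $(2,1)$. By compactness, $g\ge g_0>0$ wherever $|Y|\le1/4$. Both terms inside the expectation in (10) are nonnegative.

**3. Indistinguishability.** Fix an integer $\tau\le T/2$ and let $\Delta=1/(8\sqrt\tau)$. The divergence between the laws of the first $\tau$ contexts is at most $16\tau\Delta^2=1/4$. By Pinsker's inequality,
$$\sum_\chi\Pr\nolimits_\chi[\chi Y_t\le0]\ge\tfrac12\qquad(t\le\tau).\tag{11}$$
The two regrets therefore sum to at least $\tau\Delta/4-O(1)$. Taking $\tau=\lfloor T/2\rfloor$ gives a bound of order $\sqrt T$, which settles $a\le1/2$.

**4. The cost of a late switch.** For $a>1/2$, take $\tau=\lfloor T^{2/(1+2a)}/2\rfloor$ and suppose that $\chi Y_\tau\le0$. There are two cases.

- If $\chi Y_t\le1/4$ throughout $[\tau,T]$, the second term of (10) totals at least $\Delta T/8$.
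- Otherwise $\chi Y_t$ crosses $[0,1/4]$ in steps of size at most $2\eta_\tau$. The first term then totals at least $g_0(1/(8\eta_\tau)-1)$.

Both quantities are of order $T^{2a/(1+2a)}$. By (11), the event $\chi Y_\tau\le0$ has probability at least $1/4$ in one of the two markets. □

### C.2. Proof of Proposition 5.2

We reduce from Max-Cut. Take a graph with $I$ vertices, $m\ge1$ edges and maximum cut size $\mathrm{MC}$. Create one agent per vertex. Set $\Lambda=32m$, $\underline u=0$, $\lambda^1=\mathbf 1$ and $\rho_i=\epsilon\Lambda=1/(32mI)$.

A context is a uniformly random oriented edge $(i,j)$. It has $\bar u_i=\Lambda$, $\bar u_j=1$, and $\bar u=0$ for all other agents. Agent $i$ has zero cost, and every other agent has cost $k(q)=q$. So only a sale to $i$ yields positive net revenue, and its price can be anything in $[0,1/\lambda_j]$.

For a lower bound, fix one side of a maximum cut. Charge $i$ the highest price when it lies on that side, and charge zero otherwise. The other side keeps multiplier 1, so $\mathrm{OPT}_T/T\ge\mathrm{MC}/(2m)$.

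For an upper bound, call an agent *high* if $\lambda_i\ge\Lambda/2$. The high agents define a cut, so they yield expected net revenue at most $\mathrm{MC}/(2m)+2/\Lambda$ per round. For the other rounds, $h_t=\min\{\lambda^t_i,\Lambda/2+1\}$ satisfies
$$\frac{h_{t+1}-h_t}{\eta_t}\ge x_i^t\,\mathbf 1\{i\text{ is not high}\}-\frac1{16mI}.$$
By summation by parts, agent $i$ pays at most $T/(16mI)+\Lambda T^a$ in rounds where it is not high. Thus
$$\frac{\mathrm{MC}}{2m}\le\frac{\mathrm{OPT}_T}T\le\frac{\mathrm{MC}}{2m}+\frac1{8m}+I\Lambda T^{a-1}.$$

Choose $T=\mathrm{poly}(I)$ so that the last term is at most $1/(16m)$ and the supposed algorithm has regret at most $T/(32m)$. Polynomially many simulations estimate its expected average revenue to within $1/(32m)$, with probability at least $2/3$. Multiplying the estimate by $2m$ gives a number in $[\mathrm{MC}-\frac18,\ \mathrm{MC}+\frac7{16}]$, which determines $\mathrm{MC}$. □
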